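# Gradient Descent on Logistic Regression: Why Do Large Step-Sizes Work with Uniform Data on the Sphere?

Claude

*Autonomous unpublished manuscript*

## Abstract

On non-separable logistic regression, gradient descent can cycle even when the step size is below the local stability threshold $2/\lambda^*$. Meng, Goujaud, Orvieto and De Sa proved that this never happens on the population loss when the features are uniform on the sphere: every such step size gives global convergence, with a locally linear rate. We give a short, elementary proof of their theorem in all dimensions. The key observation is that the iterates cannot leave a certain half-space for more than one step. By the parallelogram law, each return brings them closer to a fixed multiple of the minimizer. The argument does not use the density of the features. In dimension at least two, it therefore extends to every rotationally invariant distribution with a finite, nonzero second moment, including the isotropic Gaussian case that they left open.

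## 1 Introduction

Logistic regression is one of the simplest problems on which large step-sizes produce nontrivial dynamics. For a random feature vector $X\in\mathbb R^d$ with label $Y\in\{-1,1\}$, the objective is

$$
\mathcal L(w):=\mathbb E\,\ln\big(1+\exp(-Yw^\top X)\big),\tag{1}
$$

and Gradient Descent (GD) with step size $\eta>0$ generates

$$
w_{t+1}=T(w_t),\qquad T(w):=w-\eta\nabla\mathcal L(w).
$$

When $\mathcal L$ has a unique finite minimizer $w^*$, the step size is naturally measured against the curvature there:

$$
\eta=\gamma/\lambda^*,\qquad \lambda^*:=\lambda_{\max}\big(\nabla^2\mathcal L(w^*)\big).\tag{2}
$$

The minimizer attracts nearby points for every $\gamma\in(0,2)$. However, the curvature near the origin can be far larger than $\lambda^*$, so the usual descent argument does not cover this whole range. In fact, for every such $\gamma$ there are datasets on which GD can converge to a cycle (Meng et al., 2024).

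Meng et al. (2025) showed that cycles persist for examples of unit norm, but disappear when the features are *uniformly distributed* on the sphere. This is their main result (Theorem 3 of the revised version): in any dimension and for arbitrary non-separable labels, GD on (1) converges from every initialization for all $\gamma\in(0,2)$.

Their proof treats the components of $w_t$ along and orthogonal to $w^*$ separately. The orthogonal component can grow, so it is multiplied by a carefully chosen exponential weight. Justifying the weight takes a case analysis and a log-concavity lemma, which in turn needs a moment inequality for a tilted marginal of the sphere. A perturbation estimate on an invariant ball then combines the two components. This raises a question: *does the theorem depend on such fine properties of the sphere, or does it have an elementary geometric explanation?*

We show that it has an elementary one. For $d\ge2$ we track a single quadratic function,

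$$
V(w):=\big\|w-\tfrac{\gamma}{2}w^*\big\|^2,
$$

and we look at it only when the iterate lies in the half-space $\langle w-w^*,w^*\rangle\ge0$. The objective is a radial function minus a linear one, and all we use about its radial profile is that the second derivative is positive and strictly decreasing. The weight, the log-concavity lemma, the moment inequality, the invariant ball and the perturbation estimate are not needed.

We first give a brief argument for $d=1$, where the stability threshold has a different form. We then prove the theorem in all dimensions. Finally, we observe that the same proof covers general rotationally invariant features when $d\geq 2$. The proofs are self-contained.

## 2 Related work

For separable data, GD on the logistic loss converges in direction (Soudry et al., 2018), and arbitrarily large constant step sizes still minimize the loss (Wu et al., 2023). For non-separable data, Meng et al. (2024) proved global convergence for $d=1$ and $\gamma\le1$, using the invariance of the half-line beyond $w^*$. They constructed cycles in all the remaining cases with $\gamma<2$. For Gaussian features and labels from the logistic model, Chen and Mazumdar (2026) obtained finite-sample guarantees for large step-sizes, provided the initialization is near the true parameter.

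The closest work is Meng et al. (2025), which contains the only earlier proof of the population theorem that we know of. We borrow three ideas from it. The first is the radial form of the objective and of the GD map, rederived in Section 4. The second is the comparison of points with opposite gradients (their Proposition 3 and Theorem 5), of which our Section 3 is a condensed version. The third is the outline of their *one-dimensional* proof (their Lemmas 1–3): progress in one step from the right of $w^*$, an immediate return after a crossing, and progress over the two steps. Our contribution is to make this outline work in higher dimensions, through the choice of $V$ and the parallelogram law. We do not revisit their counterexamples or their one-dimensional annulus theorem.

Lyapunov functions that decrease only over several steps are familiar in control theory; see, for instance, Ahmadi and Parrilo (2008). Our nonexpansiveness estimate (13) was suggested by the inequality of Dunkl and Williams (1964) for nonzero vectors in an inner product space,

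$$
\Big\|\frac{w}{\|w\|}-\frac{u}{\|u\|}\Big\|\le\frac{2\|w-u\|}{\|w\|+\|u\|}.
$$

It too controls a radial map through the *sum* of two norms, even when one of them is small.

## 3 Global convergence in one dimension

In one dimension, the features need not be uniform. The following statement thus also covers every non-separable finite dataset with $x_i=\pm1$.

**Theorem 1** (Meng et al., 2025). *Let $d=1$ and $|X|=1$ almost surely, and assume that (1) has a finite minimizer $w^*$. For every $\gamma\in(0,2)$ and every $w_0\in\mathbb R$, GD with step size (2) converges to $w^*$.*

*Proof.* Let $\sigma(z):=1/(1+e^{-z})$ and $p:=\mathbb P(YX=1)$. Then $\mathcal L'(w)=\sigma(w)-p$, so $p=\sigma(w^*)\in(0,1)$ and $\lambda^*=p(1-p)$. Write $g_t:=\mathcal L'(w_t)$.

Every step points towards $w^*$, so a step that does not cross $w^*$ satisfies $|g_{t+1}|\le|g_t|$. For a step that does cross, let $m:=\min\{|g_t|,|g_{t+1}|\}>0$. The interval between $w_t$ and $w_{t+1}$ contains both points where $\mathcal L'=\pm m$. Hence

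$$
\eta|g_t|\ \ge\ \sigma^{-1}(p+m)-\sigma^{-1}(p-m)
=\ln\frac{p+m}{p-m}+\ln\frac{1-p+m}{1-p-m}
\ \ge\ \frac{2m}{p}+\frac{2m}{1-p}=\frac{2m}{\lambda^*},
$$

where we used $\ln\frac{1+z}{1-z}\ge2z$ on $[0,1)$. Thus $m\le\frac\gamma2|g_t|<|g_t|$, which forces $|g_{t+1}|=m\le\frac\gamma2|g_t|$.

If there are infinitely many crossings, it follows that $g_t\to0$. Otherwise $w_t$ is eventually monotone and bounded, and again $g_t=(w_t-w_{t+1})/\eta\to0$. In both cases $w_t=\sigma^{-1}(p+g_t)\to w^*$. ∎

**Rate of convergence.** In any dimension, the local rate comes from linearization. Suppose that $\mathcal L$ is $C^2$ and $\mu^*:=\lambda_{\min}(\nabla^2\mathcal L(w^*))>0$, as is the case above. The Jacobian $I-\eta\nabla^2\mathcal L(w^*)$ of $T$ at $w^*$ has operator norm

$$
\rho^*=\max\{|1-\gamma|,\ |1-\gamma\mu^*/\lambda^*|\}<1.
$$

For each $\rho\in(\rho^*,1)$, continuity of the Jacobian gives a ball around $w^*$ on which

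$$
\|T(w)-w^*\|\le\rho\,\|w-w^*\|.\tag{3}
$$

Every trajectory converging to $w^*$ therefore does so linearly, with $\limsup_t\|w_t-w^*\|^{1/t}\le\rho^*$.

## 4 Global convergence on the population objective

Let $X$ be uniform on $\mathbb S^{d-1}$, with first coordinate $U$. We place no restriction on the law of $Y$ given $X$. For $y=\pm1$ we have $\ln(1+e^{-y\alpha})=\ln(2\cosh(\alpha/2))-y\alpha/2$. Since $w^\top X$ has the same law as $\|w\|U$,

$$
\mathcal L(w)=\phi(\|w\|)-b^\top w,\qquad \phi(r):=\mathbb E\ln\big(2\cosh(rU/2)\big),\qquad b:=\tfrac12\mathbb E(YX).\tag{4}
$$

Differentiating gives $\phi'(r)=\frac12\mathbb E\big(U\tanh(rU/2)\big)$ and $\phi''(r)=\frac14\mathbb E\big(U^2\operatorname{sech}^2(rU/2)\big)$. Therefore

$$
\phi'(0)=0,\quad\text{and }\phi''\text{ is continuous, positive and strictly decreasing on }[0,\infty).\tag{5}
$$

For $d\ge 2$, nothing else about the distribution will be used.

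Let $\lambda(r):=\int_0^1\phi''(\tau r)\,d\tau$, which equals $\phi'(r)/r$ for $r>0$. By (5), $\lambda$ is continuous and strictly decreasing, and $\lambda\ge\phi''>0$. With $r=\|w\|$ and $\hat w=w/r$,

$$
\nabla\mathcal L(w)=\lambda(r)w-b,\qquad 
\nabla^2\mathcal L(w)=\phi''(r)\,\hat w\hat w^\top+\lambda(r)\,(I-\hat w\hat w^\top),
$$

and the Hessian at the origin is $\lambda(0)I$. In particular, the Hessian is continuous and positive definite.

Now let $d\ge2$, let $w^*$ be a finite minimizer, and put $\beta:=\|w^*\|$. After a rotation, $w^*=\beta e_1$. The formulas above give $\lambda^*=\lambda(\beta)$ and $b=\lambda^*w^*$, so

$$
T(w)=q(\|w\|)\,w+\gamma w^*,\qquad q(r):=1-\eta\lambda(r).\tag{6}
$$

We also write $a(r):=\eta\phi'(r)=(1-q(r))\,r$. Both functions are continuous on $[0,\infty)$, and:

- $q$ is strictly increasing, $q<1$, and $q(\beta)=1-\gamma$;
- $a$ is strictly increasing and concave, $a(0)=0$, and $a(\beta)=\gamma\beta$.

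In particular, $r\ge\beta$ implies $1+q(r)\ge2-\gamma$ and $a(r)\le\gamma r$.

**Theorem 2** (Meng et al., 2025). *Let $d\ge1$, let $X$ be uniform on $\mathbb S^{d-1}$, and assume that (1) has a finite minimizer $w^*$. For every $\gamma\in(0,2)$ and every $w_0\in\mathbb R^d$, GD with step size (2) converges to $w^*$, at a locally linear rate.*

*Proof.* By (3) it suffices to prove convergence, and by Theorem 1 we may take $d\ge2$. Write $r_t:=\|w_t\|$.

If $\beta=0$, then $r_{t+1}=|q(r_t)|\,r_t$. Since $-1<1-\gamma\le q\le q(r_0)<1$ on $[0,r_0]$, we get $r_t\to0$.

Assume from now on that $\beta>0$. Denote the first coordinates of $w$, $T(w)$ and $w_t$ by $x$, $x^+$ and $x_t$. Define

$$
\mathcal H:=\{w:\ x\ge\beta\},\qquad V(w):=\big\|w-\tfrac\gamma2w^*\big\|^2 .
$$

**Step 1: trajectories that never enter $\mathcal H$.** By (6), $x^+=q(\|w\|)x+\gamma\beta$. We use $q(\|w\|)\ge q(x)$ when $x\ge0$, and $q<1$ when $x\le0$, to get

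$$
x^+\ge F(x):=x-a(x)+a(\beta)\quad\text{if }x\ge0,
\qquad\quad x^+\ge x+a(\beta)\quad\text{if }x\le0.\tag{7}
$$

Suppose $x_t<\beta$ for all $t$. Then

$$
x_{t+1}-x_t\ge a(\beta)-a(\max\{x_t,0\})>0.
$$

The sequence $x_t$ is increasing and bounded, so its increments tend to zero, and hence $x_t\to\beta$. Consequently

$$
q(r_t)=\frac{x_{t+1}-\gamma\beta}{x_t}\to1-\gamma=q(\beta).
$$

As $q$ is strictly increasing, $r_t\to\beta$. Thus $\|w_t-w^*\|^2=r_t^2-2\beta x_t+\beta^2\to0$.

**Step 2: trajectories that enter $\mathcal H$.** We use three facts about a point $w\in\mathcal H$, each proved in a few lines in Appendix A. First, by Lemma 1,

$$
V(w)-V(T(w))\ge(2-\gamma)\,\beta\,\big(a(\|w\|)-a(\beta)\big)\ge0.\tag{8}
$$

Second, if $T(w)\notin\mathcal H$, then $T^2(w)\in\mathcal H$ by Lemma 2. Third, in that case Lemma 3 gives

$$
V(w)-V(T^2(w))\ge\tfrac12(2-\gamma)^2\,\big(V(w)-V(T(w))\big).\tag{9}
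$$

A trajectory that enters $\mathcal H$ therefore visits it at infinitely many times $t_0<t_1<\cdots$, with $t_{k+1}-t_k\le2$. Setting $\kappa:=\frac14(2-\gamma)^3\beta>0$, we have for either length of the gap

$$
V(w_{t_k})-V(w_{t_{k+1}})\ge\kappa\,\big(a(r_{t_k})-a(\beta)\big)\ge0 .
$$

Since $V\ge0$, the left side is summable. Hence $a(r_{t_k})\to a(\beta)$, and so $r_{t_k}\to\beta$. On $\mathcal H$ we have $\|w-w^*\|^2\le\|w\|^2-\beta^2$, which gives $w_{t_k}\to w^*$. Every other iterate after time $t_0$ has the form $T(w_{t_k})$. As $T$ is continuous and fixes $w^*$, the whole trajectory converges. ∎

**Choice of the centre.** The function $V$ is centred at $\frac\gamma2w^*$ rather than at $w^*$. Measured from this point, $w$ and $T(w)$ span a parallelogram with diagonals

$$
w-T(w)\qquad\text{and}\qquad w+T(w)-\gamma w^*=\big(1+q(\|w\|)\big)\,w .
$$

The first is the GD step, and the length of the second depends only on $\|w\|$. When a step leaves $\mathcal H$, concavity of $a$ ensures that neither diagonal of the next parallelogram is longer. The two parallelograms share a side, so the parallelogram law yields $V(T^2(w))\le V(w)$. Inequality (9) is the quantitative form of this statement.

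## 5 Beyond the sphere

Meng et al. (2025) asked whether their theorem holds for isotropic Gaussian features. They also proposed studying the uniform distribution on a higher-dimensional annulus. Both cases follow from the proof above, which also allows an $\ell_2$ penalty.

**Theorem 3.** *Let $d\ge2$, let $X$ be rotationally invariant with $0<\mathbb E\|X\|^2<\infty$, and let the labels be arbitrary. Let $\mu\ge0$, and assume that $\mathcal L_\mu(w):=\mathcal L(w)+\frac\mu2\|w\|^2$ has a finite minimizer $w^*$. For every step size $0<\eta<2/\lambda_{\max}(\nabla^2\mathcal L_\mu(w^*))$, GD on $\mathcal L_\mu$ converges to $w^*$ from every initialization, at a locally linear rate.*

*Proof.* Rotational invariance gives (4), and $0<\mathbb EU^2=\mathbb E\|X\|^2/d<\infty$. Dominated convergence justifies the formulas for $\phi'$ and $\phi''$ and shows that $\phi''$ is continuous. Since $\mathbb P(U\ne0)>0$, property (5) holds. It is preserved when $\mu r^2/2$ is added to $\phi$. For $d\ge2$, the proof of Theorem 2 uses only the form $\phi(\|w\|)-b^\top w$ and property (5). ∎

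The restriction $d\ge2$ is necessary. For each $\gamma\in(1,2)$, Meng et al. (2024, Theorem 2) construct a non-separable one-dimensional dataset on which some GD trajectory converges to a cycle. Multiplying $X$ and $Y$ by a common, independent, uniform sign makes $X$ symmetric without changing the objective. Our proof does not apply there because, with no direction orthogonal to $w^*$, the threshold is $2/\phi''(\beta)$ instead of the smaller $2/\lambda(\beta)$.

## 6 Conclusion

We have given an elementary proof that GD on the spherical population objective converges globally for all step sizes below the stability threshold. In dimension at least two, the proof needs only one half-space, one quadratic function, and the monotonicity and concavity of the radial derivative. This also explains why the result holds for other rotationally invariant features. Anisotropic distributions and finite samples lack the radial form of the update, and the present argument does not cover them.

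## Appendix A. Proofs for convergence on the population objective

We prove the three facts used in Step 2 of Theorem 2. Throughout, $\beta>0$, $w\in\mathcal H$, and

$$
u:=T(w),\qquad r:=\|w\|,\qquad s:=\|u\|.
$$

The first coordinates of $w$, $u$ and $T(u)$ are $x$, $x^+$ and $x^{++}$. Note that $r\ge x\ge\beta$. By (6), for every $v\in\mathbb R^d$,

$$
\big(v-\tfrac\gamma2w^*\big)+\big(T(v)-\tfrac\gamma2w^*\big)=\big(1+q(\|v\|)\big)\,v.\tag{10}
$$

**Lemma 1** (One-step decrease). *We have $V(w)-V(u)\ge(2-\gamma)\beta\,(a(r)-a(\beta))\ge0$.*

*Proof.* Factor the difference of squares using (10), and substitute (6):

$$
V(w)-V(u)=(1+q(r))\,\langle w,\,w-u\rangle=(1+q(r))\,\big(r\,a(r)-x\,a(\beta)\big).
$$

The first factor is at least $2-\gamma$. Since $x\le r$ and $r\ge\beta$, the second is at least $\beta\,(a(r)-a(\beta))\ge0$. ∎

**Lemma 2** (Immediate return). *If $u\notin\mathcal H$, then $r^2-s^2\ge V(w)-V(u)\ge0$ and $T(u)\in\mathcal H$.*

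*Proof.* Expanding $V$ gives

$$
r^2-s^2=V(w)-V(u)+\gamma\beta\,(x-x^+).
$$

Since $x^+<\beta\le x$, the first claim follows from Lemma 1. In particular, $s\le r$.

The function $F$ in (7) is convex, with $F(\beta)=\beta$ and $F(x)\le x^+<\beta$. Hence $x>\beta$, and convexity forces $F\ge\beta$ on $[0,\beta]$.

If $x^+\ge0$, then (7) gives $x^{++}\ge F(x^+)\ge\beta$. If instead $x^+=q(r)x+\gamma\beta<0$, then $q(s)\le q(r)<0$, and

$$
x^{++}=q(s)\,x^++\gamma\beta\ \ge\ \gamma\beta=F(0)\ \ge\ \beta.\qquad ∎
$$

**Lemma 3** (Two-step decrease). *If $u\notin\mathcal H$, then $V(w)-V(T(u))\ge\frac12(2-\gamma)^2\,(V(w)-V(u))$.*

*Proof.* Lemma 2 gives $s\le r$. Moreover,

$$
r+s\ \ge\ x+x^+=(1+q(r))\,x+\gamma\beta\ \ge\ (2-\gamma)\beta+\gamma\beta=2\beta.
$$

Concavity of $a$, together with $a(0)=0$, now gives

$$
a(r)+a(s)\le2a\Big(\frac{r+s}2\Big)\le\gamma(r+s),
\qquad 
a(r)-a(s)\le a(r)-\frac sr\,a(r)\le\gamma(r-s).
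$$

Thus, for either choice of sign,

$$
0\le a(r)\pm a(s)\le\gamma\,(r\pm s).\tag{11}
$$

By the parallelogram law and (10), every $v\in\mathbb R^d$ satisfies

$$
2V(v)+2V(T(v))=\big(2\|v\|-a(\|v\|)\big)^2+\|v-T(v)\|^2 .
$$

Subtracting the case $v=u$ from the case $v=w$ yields

$$
2V(w)-2V(T(u))=\Big[(2r-a(r))^2-(2s-a(s))^2\Big]+\Big[\|w-u\|^2-\|T(w)-T(u)\|^2\Big].\tag{12}
$$

By (11), the first bracket is

$$
\Big(2(r+s)-\big(a(r)+a(s)\big)\Big)\Big(2(r-s)-\big(a(r)-a(s)\big)\Big)\ \ge\ (2-\gamma)^2(r^2-s^2).
$$

For the second bracket, note that $T(w)-T(u)=q(r)w-q(s)u$. With $r$ and $s$ fixed, the bracket is therefore an affine function of $\langle w,u\rangle\in[-rs,rs]$. Its values at the endpoints $\mp rs$ are

$$
(r\pm s)^2-\Big((r\pm s)-\big(a(r)\pm a(s)\big)\Big)^2,
$$

and both are nonnegative by (11) and $\gamma<2$. Hence

$$
\|T(w)-T(u)\|\le\|w-u\|.\tag{13}
$$

Substituting the two bounds into (12) and applying Lemma 2,

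$$
V(w)-V(T(u))\ \ge\ \tfrac12(2-\gamma)^2(r^2-s^2)\ \ge\ \tfrac12(2-\gamma)^2\,\big(V(w)-V(u)\big).\qquad ∎
$$
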